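# Cycles of Subgame Perfect Nash Equilibria: Learning Via Rapidly Falling Costs to Move

Claude

*Autonomous unpublished manuscript*

**Abstract**

The costs to move procedure of Caruso, Ceparano and Morgan yields a Subgame Perfect Nash Equilibrium (SPNE) of a Stackelberg game along every convergent subsequence. We describe the whole run when the follower's cost coefficient $1/\gamma_n$ falls by at least a fixed factor at each step. The games have compact semialgebraic action sets and continuous payoffs, and the follower's payoff is semialgebraic and concave in his own action. If $\gamma_n\sim cq^n$, the procedure is asymptotically periodic in every such game. In particular, for almost every linear perturbation of the leader's payoff, it approaches a finite cycle of SPNE outcomes. Periods can be arbitrarily long, and no other schedule with $\gamma_{n+1}/\gamma_n\to q<+\infty$ is periodic in all these games. We also characterize the rapidly falling costs for which the period is always one: $\gamma_n$ must grow at least doubly exponentially and satisfy an arithmetic condition. For $\gamma_n=2^{n^2}$, convergence to a prescribed action profile is undecidable.

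**Keywords:** Stackelberg game; subgame perfect Nash equilibrium; cost to move; proximal point method; semialgebraic set; limit cycle.

## 1 Introduction

We deal with a Stackelberg game $\Gamma=(X,Y,L,F)$. A *leader* picks $x\in X$, a *follower* sees $x$ and picks $y\in Y$, and they receive $L(x,y)$ and $F(x,y)$. A pair $(\bar x,\bar\varphi)\in X\times Y^X$ is an SPNE if $\bar\varphi(x)$ maximizes $F(x,\cdot)$ for every $x$ and $\bar x$ maximizes $L(\cdot,\bar\varphi(\cdot))$. Its *outcome* is $(\bar x,\bar\varphi(\bar x))$.

To choose among SPNEs, Caruso, Ceparano and Morgan [5] let the players revise their strategies repeatedly at a quadratic cost. The follower's cost is weighted by $1/\gamma_n$, where $\gamma_n\to+\infty$; two of their three examples use $\gamma_n=2^n$. They show that every accumulation point of the action profiles is an SPNE outcome. One run may therefore select several equilibria. *How many does it select, and in which order does it visit them?*

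We study this question for the semialgebraic games of Definition 2.1 and for schedules satisfying

$$(\mathcal H)\qquad \gamma_{n+1}\ge\kappa\gamma_n>0\quad\text{for some }\kappa>1\text{ and all }n\ge0 .$$

The procedure has *period* $p$ if the graphs of the follower's strategies converge along each residue class modulo $p$. For a generic leader's payoff, it then approaches a cycle of at most $p$ SPNE outcomes. We prove the following.

(i) Suppose that $\gamma_{n+1}/\gamma_n\to q<+\infty$. Every game has a period if and only if $\gamma_n/q^n$ has a finite positive limit. In that case arbitrarily long periods are needed.

(ii) Every game has period one if and only if $\log\gamma_{n+1}/\log\gamma_n$ tends to some $\alpha\in\,]1,+\infty]$ and, when $\alpha$ is algebraic with minimal polynomial $\sum_ic_iz^i$, the sequence $\sum_ic_i\log\gamma_{n+i}$ has a finite limit.

(iii) For $\gamma_n=2^{n^2}$, no algorithm decides from the game whether the procedure converges to a prescribed action profile.

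Thus $2^n$ always gives a period and $(n+1)2^n$ does not. Likewise, $2^{\pi^n+n}$ always gives period one and $2^{3^n+n}$ does not.

The $n$-th strategy of the follower is a composition of $n$ proximal maps, so its algebraic complexity need not be bounded. The positive results rest on showing that boundedly many of these maps suffice for any given accuracy. The negative results rest on a follower whose inertia records the past costs.

Later work on constructing SPNEs includes [6, 7], and related bilevel schemes are analyzed in [1, 4, 8] under smoothness or Morse-type conditions. We know of no description of the cycles of the procedure in this literature. The arithmetic condition in (ii) has a precedent in model theory [11, 12, 16], discussed in Section 5.

Section 2 recalls the procedure and studies the follower's time scales. Section 3 proves the periodicity and convergence results, and Section 4 proves their converses and (iii). Section 5 discusses related methods and Section 6 concludes. The computations for the example are in the Appendix.

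## 2 Procedure and time scales

**Definition 2.1** A game $\Gamma=(X,Y,L,F)$ belongs to the family $\mathcal S$ if:

($\mathcal A$) $X$ and $Y$ are nonempty compact semialgebraic subsets of Euclidean spaces, and $Y$ is convex;

($\mathcal L$) $L$ is continuous;

($\mathcal F$) $F$ is continuous and semialgebraic, and $F(x,\cdot)$ is concave for any $x\in X$.

These games satisfy the assumptions of [5]. Condition $(\mathcal H)$ is in force throughout, and logarithms are in base 2. Put $h_n:=\gamma_{n-1}$, $\Delta:=\operatorname{diam}Y$ and

$$J^x_hy:=\operatorname*{arg\,max}_{z\in Y}\Big\{F(x,z)-\frac1{2h}\|z-y\|^2\Big\}.$$

> **Procedure $(\mathcal{CM})$** ([5]). Fix $(\bar x_0,\bar y_0)\in X\times Y$ and positive numbers $\beta_n\to+\infty$. Set $\varphi_0\equiv\bar y_0$ and, for $n\ge1$,
> $$\varphi_n(x)=J^x_{h_n}\varphi_{n-1}(x),\qquad \bar x_n\in\operatorname*{Arg\,max}_{x\in X}\Big\{L(x,\varphi_n(x))-\frac{\|x-\bar x_{n-1}\|^2}{2\beta_{n-1}}\Big\}.$$

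Each $\varphi_n$ is continuous [5, Proposition 2.1]. Let $G_n$ be its graph and $v_n:=\max_{G_n}L$. Since $X$ is bounded,

$$v_n-L(\bar x_n,\varphi_n(\bar x_n))\to0.\tag{1}$$

**Definition 2.2** The procedure has *period* $p$ if $(G_{pn+r})_n$ converges in the Hausdorff distance for each $r\in\{0,\dots,p-1\}$.

**Proposition 2.1.** *Assume that $\Gamma\in\mathcal S$ and that the procedure has period $p$. Then the leader's payoffs converge along each residue class modulo $p$.*

*Moreover, for Lebesgue almost every $c$, if $L$ is replaced by $L+\langle c,\cdot\rangle$, the action profiles converge along each class to an SPNE outcome of the modified game. These limits do not depend on $\bar x_0$, on $(\beta_n)_n$ or on the choice of the maximizers.*

*Proof.* Let $G$ be the limit of $G_n$ along a class; it does not depend on $L$. Along that class $v_n\to\max_GL$, and by (1) every accumulation point of the action profiles maximizes $L$ on $G$.

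The convex function $c\mapsto\max_G(L+\langle c,\cdot\rangle)$ is differentiable almost everywhere. Every maximizer is a subgradient, so the maximizer is unique for almost every $c$. It is an SPNE outcome by [5, Theorem 3.1 and Remark 3.4]. □

The map $J^x_h$ is nonexpansive and satisfies the resolvent identity $J^x_hy=J^x_{h'}\big(\frac{h'}hy+(1-\frac{h'}h)J^x_hy\big)$ (see [2]). Hence, for $y\in Y$ and $h,h'>0$,

$$\|J^x_{h'}y-J^x_hy\|\le|1-h'/h|\,\Delta,\qquad \|J^x_{h'}J^x_hy-J^x_hy\|\le(h'/h)\,\Delta.\tag{2}$$

We use three standard facts of semialgebraic geometry (see [3, 10]).

- Sets defined by first-order formulas from semialgebraic data are semialgebraic. In particular, the members of a semialgebraic family are described by sign conditions on polynomials of bounded degree.
- If $f\colon Z\times\,]0,+\infty[\,\to\mathbb R$ is semialgebraic, there are finitely many positive semialgebraic functions $\tau_i$ on $Z$ such that $f(z,\cdot)$ is monotone on each open interval containing no $\tau_i(z)$.
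- A semialgebraic function of $K$ that tends to $0$ as $K\to+\infty$ is $O(K^{-\theta})$ for some $\theta>0$.

**Lemma 2.1** (on the follower's time scales). *Let $\Gamma\in\mathcal S$. There are semialgebraic functions $\tau_1,\dots,\tau_m\colon X\to\,]0,+\infty[$ and constants $C,\theta>0$ with the following property. If $0<h\le h'$, $K\ge1$ and $]h/K,Kh'[$ contains no $\tau_i(x)$, then*

$$\|J^x_{h'}J^x_hy-J^x_hy\|\le CK^{-\theta}\quad\text{for all }y\in Y.$$

*Proof.* The function

$$g(x,h):=\max\{\|J^x_{sh}y-J^x_hy\|:\ y\in Y,\ 1\le s\le2\}$$

is bounded and semialgebraic. Choose the $\tau_i$ so that $g(x,\cdot)$ is monotone on each open interval containing no $\tau_i(x)$, and call such intervals *free*.

Each coordinate of the continuous curve $h\mapsto J^x_hy$ has a number of monotone pieces that is bounded independently of $(x,y)$. So all these curves have length at most some $\Lambda$.

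Let $\omega(K)$ be the supremum of $g(x,h)$ over all $(x,h)$ such that $]h/K,Kh[$ is free. We claim that $\omega(K)\to0$. Fix $\varepsilon>0$ and an $\varepsilon/4$-net of $Y$ with $N$ points. Suppose that $]h/K,Kh[$ is free and $g(x,h)>\varepsilon$. Then $g(x,\cdot)>\varepsilon$ on $]h/K,h]$ or on $[h,Kh[$. That interval contains at least $\log K-1$ nonoverlapping intervals $[u,2u]$. On each of them, the curve associated with some point of the net has length at least $\varepsilon/2$. Hence $(\log K-1)\varepsilon/2\le N\Lambda$, which proves the claim. As $\omega$ is bounded and semialgebraic, $\omega(K)\le C_0K^{-\theta_0}$ for all $K\ge1$ and some $C_0,\theta_0>0$.

Now let $]h/K,Kh'[$ be free. Summing over the points $u_j=2^jh\le h'$, $j\geq0$, gives

$$\|J^x_{h'}y-J^x_hy\|\le\sum_jg(x,u_j)\le\sum_j\omega\big(K\min\{u_j/h,\,h'/u_j\}\big)\le C_1K^{-\theta_0}.$$

Apply this estimate with $\sqrt K$ and $\sqrt Kh'$ in place of $K$ and $h'$. The points $z=J^x_hy$ and $w=J^x_{\sqrt Kh'}y$ then satisfy $\|z-w\|\le C_1K^{-\theta_0/2}$. By (2),

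$$\|J^x_{h'}z-z\|\le2\|z-w\|+\|J^x_{h'}w-w\|\le2C_1K^{-\theta_0/2}+\Delta K^{-1/2}.\qquad\square$$

Consider integer vectors $k=(k_0,\dots,k_{m+1})$ with $1=k_0\le k_i\le k_{m+1}=n$. We say that $k$ *marks* $x$ at step $n$ if, for $1\le i\le m$,

$$h_{k_i-1}\le2\tau_i(x)\ \text{ unless }k_i=1,\qquad \tau_i(x)\le2h_{k_i}\ \text{ unless }k_i=n.\tag{3}$$

The marking is *exact* if (3) holds without the factors 2. Exact markings exist: let $k_i$ be the least $j\le n$ with $h_j\ge\tau_i(x)$, or $n$ if there is none.

Let $I_R(k)$ be the set of $j\in\{1,\dots,n\}$ within distance $R$ of some coordinate of $k$. Let $\varphi_{k,R}(x)$ be obtained from $\bar y_0$ by applying only the maps $J^x_{h_j}$ with $j\in I_R(k)$, in increasing order of $j$.

**Proposition 2.2.** *Let $\Gamma\in\mathcal S$ and $\varepsilon>0$. There is an integer $R\ge1$ such that $\|\varphi_n(x)-\varphi_{k,R}(x)\|\le\varepsilon$ whenever $k$ marks $x$ at step $n$.*

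*Proof.* Let $j\le n$ be an omitted index, and let $d:=\min_i|j-k_i|>R$. By (3) and $(\mathcal H)$, for $1\le i\le m$:

- if $k_i\ge j+d$, then $\tau_i(x)\ge\kappa^{d-1}h_j/2$;
- if $k_i\le j-d$, then $\tau_i(x)\le2\kappa^{1-d}h_{j-1}$.

For large $R$, Lemma 2.1 therefore gives $\|\varphi_j(x)-\varphi_{j-1}(x)\|\le C(\kappa^{d-1}/2)^{-\theta}$.

Omitting step $j$ increases the error by at most this amount, and a retained step does not increase it. Each $d$ occurs at most $2(m+2)$ times. So the total error is $O(\kappa^{-\theta R})$, uniformly in $x$, $n$ and $k$. □

**Interpretation.** Against any action $x$, almost all of the follower's movement takes place in a bounded number of bursts. The leader influences their timing through $x$. What she can obtain at step $n$ thus depends on which timings are compatible with the schedule.

The next lemma reduces this compatibility to monomials. For $E\subseteq\,]0,+\infty[^N$ and $\lambda>1$, let $E[\lambda]$ be the set of coordinatewise products $cu$ with $u\in E$ and $c\in[1/\lambda,\lambda]^N$. Write $u^\ell:=\prod_iu_i^{\ell_i}$.

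**Lemma 2.2** (on dominant monomials). *Suppose that $E[\lambda]$ is described by sign conditions on polynomials of degree at most $D$. Let $u^\nu\in E$ and $w^\nu\in\,]0,+\infty[^N$. Assume that $(u^\nu)^\ell$ and $(w^\nu)^\ell$ have a common limit in $[0,+\infty]$ for each $\ell\in\mathbb Z^N$ with $\|\ell\|_\infty\le D$. Then $w^\nu\in E[\lambda^2]$ for all large $\nu$.*

*Proof.* Let $P(u)=\sum_\mu P_\mu u^\mu$ be a nonzero polynomial of the description, written with nonzero coefficients. Some monomial $u^{\mu_*}$ of $P$ is the largest one at $u^\nu$ for infinitely many $\nu$. Then all the limits $\theta_\mu:=\lim_\nu(u^\nu)^{\mu-\mu_*}$ are finite, and

$$\lim_\nu\frac{P(cu^\nu)}{(u^\nu)^{\mu_*}}=\lim_\nu\frac{P(cw^\nu)}{(w^\nu)^{\mu_*}}=\sum_\mu P_\mu\theta_\mu c^\mu .$$

The right side is a nonzero polynomial in $c$, since $\theta_{\mu_*}=1$. Choose $c\in[1/\lambda,\lambda]^N$ at which none of these finitely many polynomials vanishes. Eventually $cw^\nu$ satisfies the same sign conditions as $cu^\nu\in E[\lambda]$, so $w^\nu\in E[\lambda^2]$. □

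## 3 Periodicity and convergence results

**Theorem 3.1.** *For any $\Gamma\in\mathcal S$ there is an integer $p$, depending only on $(X,Y,F)$, with the following property. If $(\mathcal H)$ holds and $\gamma_n/q^n$ has a finite positive limit for some $q>1$, then the procedure has period $p$ from every initial point.*

*Proof.* **Step 1: definition of $p$.** Take parameters $x^*\in X$, $u^*\in\,]0,+\infty[^{m+2}$, $K>1$, $\delta>0$ and $A_i,B_i\ge0$. Let $E$ be the set of $u=(u_0,\dots,u_{m+1})\in\,]0,+\infty[^{m+2}$ for which some $x\in X$ satisfies

$$\begin{aligned}&\|x-x^*\|\le\delta,\\ &\|J^x_{su_i}y-J^{x^*}_{su^*_i}y\|\le\delta&&(0\le i\le m+1,\ y\in Y,\ 1/K\le s\le K),\\ &A_iu_i\le\tau_i(x),\quad B_i\tau_i(x)\le u_i&&(1\le i\le m).\end{aligned}\tag{4}$$

As the parameters and $\lambda$ vary, the sets $E[\lambda]$ form a single semialgebraic family. They are therefore described in some common degree $D\ge1$. This uniformity is what makes the period independent of the accuracy.

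Let $\mathcal D:=\{\ell\in\mathbb Z^{m+2}:\|\ell\|_\infty\le D\}$. The vectors $d\in\mathbb Z^{m+2}$ with $d_{m+1}>0$ realize finitely many sign patterns $(\operatorname{sign}\ell\cdot d)_{\ell\in\mathcal D}$. Fix one representative of each pattern, and let $p$ be a common multiple of their last coordinates.

Let $\bar z=\lim_\nu(x^\nu,\varphi_{n^\nu}(x^\nu))$, where $n^\nu\to+\infty$ within one class modulo $p$. By compactness, it suffices to prove that $\operatorname{dist}(\bar z,G_n)\to0$ along the whole class.

**Step 2: new markings.** Let $k^\nu$ mark $x^\nu$ exactly at step $n^\nu$. Pass to a subsequence on which each integer sequence $\ell\cdot k^\nu$, $\ell\in\mathcal D$, is constant or strictly monotone. Let $d$ be the representative of the sign pattern of $k^2-k^1$, and put

$$\tilde k^\nu:=k^1+\nu d .$$

For $\ell\in\mathcal D$, the sequences $\ell\cdot k^\nu$ and $\ell\cdot\tilde k^\nu$ are the same constant or have the same infinite limit. This applies in particular to coordinates and to differences of coordinates, and $1=\tilde k^\nu_0\le\tilde k^\nu_i\le\tilde k^\nu_{m+1}$. Since $d_{m+1}$ divides $p$, every large $n$ in the class is of the form $\tilde k^\nu_{m+1}$.

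Put $u^\nu_i:=h_{k_i^\nu}$ and $w^\nu_i:=h_{\tilde k_i^\nu}$. Because $h_j/q^j$ has a finite positive limit, $(u^\nu)^\ell$ and $(w^\nu)^\ell$ have a common limit for each $\ell\in\mathcal D$. For the same reason,

$$s_{ij}:=\lim_\nu h_{k^\nu_i+j}/u^\nu_i=\lim_\nu h_{\tilde k^\nu_i+j}/w^\nu_i$$

exists in $]0,+\infty[$ for every integer $j$ such that $k^\nu_i+j\ge1$ eventually.

**Step 3: new actions.** Fix $\varepsilon>0$ and take $R$ from Proposition 2.2. For large $\nu$, the sets $I_R(k^\nu)$ and $I_R(\tilde k^\nu)$ are enumerated increasingly by $k_i^\nu+j$ and $\tilde k^\nu_i+j$, where $(i,j)$ runs through one fixed list. Let $N$ be its length. Choose $K$ with $s_{ij}\in[1/K,K]$ for all pairs in the list. Then choose $\delta>0$ and $\lambda>1$ with

$$\lambda^3<2,\qquad \delta+2(\lambda^3-1)\Delta\le\varepsilon/N .$$

Let $A_i=0$ if $k_i^\nu\equiv1$, and $A_i=s_{i,-1}/\lambda$ otherwise. Let $B_i=0$ if $k^\nu_i\equiv n^\nu$, and $B_i=1$ otherwise.

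By (2), the maps $(s,y)\mapsto J^{x^\nu}_{su^\nu_i}y$ are equi-Lipschitz on $[1/K,K]\times Y$. So they converge uniformly, for all $i$, along a subsequence. Fix a large index $\nu_*$ of that subsequence and put $(x^*,u^*):=(x^{\nu_*},u^{\nu_*})$. Then $u^\nu\in E$, with witness $x^\nu$, for infinitely many $\nu$.

By Lemma 2.2, $w^\nu\in E[\lambda^2]$ for all large $\nu$. For each such $\nu$, take $x$ and $u$ satisfying (4) with $\lambda^{-2}\le u_i/w^\nu_i\le\lambda^2$. The last line of (4) shows that $\tilde k^\nu$ marks $x$ when $\nu$ is large.

If $\nu_*$ and $\nu$ are large, (2) and (4) give, for every pair in the list and every $y\in Y$,

$$\big\|J^x_{h_{\tilde k^\nu_i+j}}y-J^{x^*}_{h_{k^{\nu_*}_i+j}}y\big\|\le\big\|J^x_{s_{ij}u_i}y-J^{x^*}_{s_{ij}u_i^*}y\big\|+2(\lambda^3-1)\Delta\le\varepsilon/N .$$

By nonexpansiveness, $\|\varphi_{\tilde k^\nu,R}(x)-\varphi_{k^{\nu_*},R}(x^*)\|\le\varepsilon$. With $n=\tilde k^\nu_{m+1}$, Proposition 2.2 yields $\|\varphi_n(x)-\varphi_{n^{\nu_*}}(x^*)\|\le3\varepsilon$.

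Finally $\|x-x^*\|\le\varepsilon$, and $(x^*,\varphi_{n^{\nu_*}}(x^*))$ is within $\varepsilon$ of $\bar z$ because $\nu_*$ is large. Hence $\operatorname{dist}(\bar z,G_n)\le5\varepsilon$ for all large $n$ in the class. □

**Example 3.1** Let $\gamma_n=2^n$, $\bar y_0=0$, $X=[0,1]$, $Y=\{y\in[0,1]^4:20y_3\ge y_1-y_2\}$ and

$$L(x,y)=20y_3-1000\,(y_4-1/4)^2,\qquad F(x,y)=xy_1+\tfrac12xy_2+x^2y_4 .$$

The Appendix shows that $\liminf v_{2n}\ge0.48$ and $\limsup v_{2n+1}\le0.39$. So even and odd steps select different SPNEs, whatever $(\beta_n)_n$ is.

**Definition 3.1** The schedule is *regular* if:

($\mathcal R1$) $\alpha:=\lim_n\log\gamma_{n+1}/\log\gamma_n$ exists in $]1,+\infty]$;

($\mathcal R2$) when $\alpha$ is algebraic, with minimal polynomial $P(z)=\sum_ic_iz^i\in\mathbb Z[z]$, the sequence $\sum_ic_i\log\gamma_{n+i}$ has a finite limit.

**Theorem 3.2.** *Assume that $\Gamma\in\mathcal S$ and that the schedule is regular and satisfies $(\mathcal H)$. Then the procedure has period one from every initial point.*

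*Proof.* **Step 1: monomials.** Consider a sequence of lists $1=j_1<\dots<j_N$ in which each gap $j_{i+1}-j_i$ is constant or tends to $+\infty$. Call the limits of the gaps its *pattern*. We claim that, for $\ell\in\mathbb Z^N$, the sum $\sum_i\ell_i\log h_{j_i}$ has a limit in $[-\infty,+\infty]$ that depends only on $\ell$ and the pattern.

Cut the list into blocks at the divergent gaps. The first block contributes a constant. A later block, starting at $j$, contributes $\sum_sQ_s\log h_{j+s}$, where $Q=\sum_sQ_sz^s\in\mathbb Z[z]$ is determined by $\ell$ and the pattern. If $Q\ne0$, there are two cases.

- Suppose that $\alpha$ is finite and $Q(\alpha)=0$. Then $Q=PS$ with $S\in\mathbb Q[z]$, and the contribution tends to $S(1)$ times the limit in ($\mathcal R2$).
- Otherwise call the block *active*. Its contribution is asymptotic to $Q(\alpha)\log h_j$ if $\alpha$ is finite, and to $Q_e\log h_{j+e}$ with $e=\deg Q$ if $\alpha=+\infty$.

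As $\alpha>1$, all terms of earlier blocks are $o(\log h_j)$. So the last active block, if there is one, determines an infinite limit. Otherwise the finite limits add up. This proves the claim.

**Step 2: transfer.** Let $\bar z=\lim_\nu(x^\nu,\varphi_{n^\nu}(x^\nu))$ with $n^\nu\to+\infty$, and choose exact markings $k^\nu$. Fix $\varepsilon>0$, take $R$ from Proposition 2.2, and write $I_R(k^\nu)=\{j^\nu_1<\dots<j^\nu_N\}$. Along a subsequence, $N$ is fixed, the lists have a pattern, and $k^\nu_i=j^\nu_{\sigma(i)}$ for a fixed map $\sigma$.

Some gap diverges. So for *all* large $n$ we can choose lists $1=\tilde j_1<\dots<\tilde j_N=n$ having the same pattern. With $\tilde k_i:=\tilde j_{\sigma(i)}$, the new list is $I_R(\tilde k)$, because unit gaps and endpoints are preserved.

Let $E$ be the semialgebraic set of $u\in\,]0,+\infty[^N$ for which some $x\in X$ satisfies

$$\|(x,J^x_{u_N}\cdots J^x_{u_1}\bar y_0)-\bar z\|\le2\varepsilon$$

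and, for $1\le i\le m$,

$$u_{\sigma(i)-1}\le\tau_i(x)\ \text{ if }\sigma(i)>1,\qquad\tau_i(x)\le u_{\sigma(i)}\ \text{ if }\sigma(i)<N .$$

It contains $(h_{j^\nu_i})_i$ for large $\nu$. Choose $\lambda>1$ with $\lambda^2\le2$ and $N(\lambda^2-1)\Delta\le\varepsilon$. By Step 1 and Lemma 2.2, $(h_{\tilde j_i})_i\in E[\lambda^2]$ for all large $n$.

The corresponding $x$ is marked by $\tilde k$, and (2) gives $\|(x,\varphi_{\tilde k,R}(x))-\bar z\|\le3\varepsilon$. Hence $\operatorname{dist}(\bar z,G_n)\le4\varepsilon$ for all large $n$, and the graphs converge. □

**Remark 3.1** (on ties) Theorems 3.1 and 3.2 determine the behavior of the graphs and of the leader's payoffs for every $L$. For the action profiles we claim only the generic statement of Proposition 2.1.

## 4 Converse results

Put $t_0:=0$, $t_n:=h_1+\dots+h_n$ and $a_n:=\log t_n$. By $(\mathcal H)$, $t_{n+1}\ge\kappa t_n$, so $a_{n+1}-a_n\ge\log\kappa$.

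Call $\Gamma\in\mathcal S$ *bilinear* if $Y$ is a polytope containing $0$, $F$ is bilinear and $L$ is affine. The set $X$ need not be convex. In bilinear games we always start from $\bar y_0=0$.

### 4.1 Games that test the schedule

**Lemma 4.1** (on recording a maximum). *Let $c\in\mathbb R^s$, $r\in[0,+\infty[^s$ and $\varepsilon>0$, with $\varepsilon\|c\|_1\le1$. Consider a follower with payoff $r\cdot u$ on $\{(u,z)\in[0,1]^{s+1}:z\ge\varepsilon\,c\cdot u\}$, starting from $0$. His iterates $(u_n,z_n)$ satisfy*

$$\Big|\frac{z_n}\varepsilon-\max_{0\le k\le n}\sum_ic_i\min\{1,r_it_k\}\Big|\le\varepsilon^2\|c\|_1^3 .$$

*Proof.* First ignore the bounds $0\le z\le1$. The optimality conditions provide multipliers $\mu_k\ge0$ such that

$$z_k=z_{k-1}+\mu_k,\qquad u_{k,i}=\operatorname{proj}_{[0,1]}(u_{k-1,i}+h_kr_i-\varepsilon c_i\mu_k),\qquad\mu_k(z_k-\varepsilon\,c\cdot u_k)=0 .$$

Thus $z_k=\max\{z_{k-1},\varepsilon\,c\cdot u_k\}$, and $z_n=\varepsilon\max_{k\le n}c\cdot u_k\in[0,\varepsilon\|c\|_1]$. In particular, the ignored bounds hold.

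Moreover $\sum_{k\le n}\mu_k=z_n$. As the projection is nonexpansive, $|u_{k,i}-\min\{1,r_it_k\}|\le\varepsilon^2|c_i|\,\|c\|_1$ for all $k$, and the estimate follows. □

A *test* is a finite system of conditions on unknown indices $j_1,\dots,j_s\in\{1,\dots,n\}$. It consists of:

- the condition $j_1=n$;
- conditions $j_{i'}=j_i+1$, for some pairs $(i,i')$;
- inequalities $\sum_i\ell_ia_{j_i}\le b$, with $\ell\in\mathbb Z^s$ and $b\in\mathbb R$.

Step $n$ *passes* if the system has a solution. It *passes up to $\eta$* if there is a solution after each $b$ is replaced by $b+\eta$.

**Proposition 4.1.** *For any test and any $\eta>0$ there is a bilinear game such that $v_n\ge0.9$ if step $n$ passes, and $v_n\le0.1$ if step $n$ does not pass up to $\eta$.*

*Proof.* Choose $\zeta>0$ with $2\zeta<\log\kappa$ and with $\zeta\|\ell\|_1\le\eta$ for all inequalities of the test. Let $\Pi$ be the set of $\xi\in[a_1,+\infty[^s$ that satisfy the inequalities $\ell\cdot\xi\le b$, together with $\xi_{i'}-\xi_i\ge2\zeta$ for the prescribed pairs.

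If $\Pi$ is empty, no step passes and the zero game works. Otherwise let $X$ be the closure of $\{(2^{-\xi_i})_i:\xi\in\Pi\}$. It is compact, and it is semialgebraic because the constraints become monomial inequalities.

Define

$$\psi(t):=\frac{\min\{2^\zeta,t\}-\min\{1,t\}}{2^\zeta-1},\qquad\chi_W(t):=\psi(2^{\zeta-w}t)-\psi(2^{-w'}t)$$

for a window $W=[w,w']$ with $w\le w'\le+\infty$. The function $\chi_W$ takes values in $[0,1]$. It equals $1$ if $\log t\in W$, and $0$ if $t=0$ or $\log t\notin\,]w-\zeta,w'+\zeta[$. It has the form $\sum_{i=1}^4c_i\min\{1,r_it\}$, where $c$ depends only on $\zeta$ and each $r_i$ is a constant multiple of $2^{-w}$ or $2^{-w'}$.

We use two kinds of windows:

- *point windows* $[\xi_i,\xi_i]$, for all $i$;
- *gap windows* $[\xi_1+\zeta,+\infty]$ and, for the prescribed pairs, $[\xi_i+\zeta,\xi_{i'}-\zeta]$.

All the corresponding $r_i$ are linear in $x=(2^{-\xi_i})_i$. Let $Y$ be the product of the polytopes of Lemma 4.1, one for each window, and let $F$ be the sum of their payoffs. Then $F$ is bilinear and the factors evolve independently.

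Put $M_n(W):=\max_{k\le n}\chi_W(t_k)$ and

$$S_n(\xi):=1-\sum_{W\text{ point}}(1-M_n(W))-\sum_{W\text{ gap}}M_n(W).$$

Define $L$ by the same formula, with $z_W/\varepsilon$ in place of $M_n(W)$. For small $\varepsilon$, Lemma 4.1 gives $|L(x,\varphi_n(x))-S_n(\xi)|\le0.1$ for all $n$ and all $\xi\in\Pi$.

If step $n$ passes, the choice $\xi_i=a_{j_i}$ gives $S_n=1$, so $v_n\ge0.9$.

Conversely, let $v_n>0.1$. By continuity, $S_n(\xi)>0$ for some $\xi\in\Pi$. Then $M_n>0$ on each point window, so there are $j_i\le n$ with $|a_{j_i}-\xi_i|<\zeta$. Also $M_n<1$ on each gap window, so these windows contain no $a_k$ with $k\le n$. The $a_k$ are more than $2\zeta$ apart, which forces $j_1=n$ and $j_{i'}=j_i+1$ for the prescribed pairs. The inequalities hold up to $\zeta\|\ell\|_1\le\eta$. □

**Remark 4.1** (on robustness) The oscillations produced by Proposition 4.1 survive any perturbation of $L$ of uniform norm less than $0.4$. By (1), they occur for every $(\beta_n)_n$. So genericity does not repair the failures below.

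### 4.2 Characterization of the schedules

**Theorem 4.1.** *Assume $(\mathcal H)$ and $\gamma_{n+1}/\gamma_n\to q<+\infty$. The following are equivalent:*

*(i) $\gamma_n/q^n$ has a finite positive limit;*

*(ii) the procedure has a period for every $\Gamma\in\mathcal S$ and every initial point;*

*(iii) in every bilinear game, $(v_n)_n$ converges along the residue classes of some modulus.*

*If they hold, then for each $p$ there is a bilinear game all of whose periods are multiples of $p$.*

*Proof.* Theorem 3.1 and Proposition 2.1 give (i)⇒(ii)⇒(iii).

Put $g:=\log q$ and $e_n:=a_n-gn$. Since $t_n/h_n\to q/(q-1)$, we have $e_{n+1}-e_n\to0$, and (i) says that $(e_n)_n$ has a finite limit.

Assume (iii). Let $a(\cdot)$ be the piecewise linear interpolation of $(a_n)_n$; its slopes tend to $g$. For large $n$ define $\mu_n$ by $a(n+\mu_n)=a_{2n}/2$. Then $\mu_{n+1}-\mu_n\to0$.

Suppose that $(\mu_n)_n$ has no finite limit. As its increments vanish, it has two distinct accumulation points $\vartheta,\vartheta'$ modulo 1, and both are approached along the multiples of any given $p$. Put $\eta:=\frac g2\operatorname{dist}(\vartheta-\vartheta',\mathbb Z)$. The quantity

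$$\min_{j\le2n}|a_{2n}-2a_j-2g\vartheta|$$

tends to $0$ when $\mu_n\to\vartheta$ modulo 1, and to $4\eta$ when $\mu_n\to\vartheta'$ modulo 1. Apply Proposition 4.1, with this $\eta$, to the test $|a_n-2a_j-2g\vartheta|\le\eta$. In the resulting game $(v_{pn})_n$ diverges for every $p$, contrary to (iii).

So $\mu_n$ tends to some finite $\mu$, and

$$\delta_n:=e_{2n}-2e_n=2\big(a(n+\mu_n)-a(n)\big)\to2g\mu .$$

Since $e_n=o(n)$, telescoping gives $e_n=-\sum_{j\ge0}2^{-j-1}\delta_{2^jn}\to-2g\mu$. This is (i).

For the last assertion, let $e:=\lim_ne_n$ and use the test $|a_n-pa_j+(p-1)e|\le g/4$ with $\eta=g/4$. For large $n$, a solution up to $\eta$ requires $j$ to be large, and the expression is then $g(n-pj)+o(1)$. So eventually $v_n\ge0.9$ if $p$ divides $n$, and $v_n\le0.1$ otherwise. Every period is therefore a multiple of $p$. □

**Theorem 4.2.** *Assume $(\mathcal H)$. The following are equivalent:*

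*(i) the schedule is regular;*

*(ii) the procedure has period one for every $\Gamma\in\mathcal S$ and every initial point;*

*(iii) the leader's payoffs converge in every bilinear game.*

*Proof.* Only (iii)⇒(i) remains. By (1) and Proposition 4.1, (iii) implies:

(∗) *If infinitely many steps pass a test, then for any $\eta>0$ all large steps pass it up to $\eta$.*

Call *form* a sequence $f_n=\sum_{i=0}^e\ell_ia_{n-i}$ with fixed rational coefficients. After clearing denominators, forms may appear in tests.

**Step 1: every form has a limit in $[-\infty,+\infty]$.** Otherwise choose $b$ with $\liminf f_n<b<\limsup f_n$. The test $f_n\le b$ contradicts (∗).

**Step 2: if a form satisfies $f_n\to+\infty$ and eventually $f_n\le a_n/2$, then eventually $f_n\ge a_{n-C}$ for some integer $C$.** By Step 1, $d:=\lim_n(f_n-f_{n-1})$ exists in $[0,+\infty]$. Put $g:=\log\kappa$.

Suppose that $d=0$. Then infinitely many steps pass the test $|f_n-a_j|\le g/8$. But $f_n$ is also infinitely often within $g/8$ of a point $a_j+g/2$, and hence at distance at least $3g/8$ from all the $a_k$. This contradicts (∗).

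So we can choose $\zeta>0$ with $4\zeta<d$. For large $j$, one of $a_j$ and $a_j+2\zeta$ is at distance at least $\zeta$ from all the $f_n$. Hence, for some $\vartheta\in\{0,2\zeta\}$, infinitely many steps pass the test

$$f_{n-1}+\zeta\le a_j+\vartheta\le f_n-\zeta .$$

(In both tests, $j\le n$ follows from $f_n\le a_n/2$.) By (∗), every large $n$ has an index $j(n)$ with $f_{n-1}<a_{j(n)}+\vartheta<f_n$. These indices increase strictly. Thus $j(n)\ge n-C$, and $f_n\ge a_{n-C}$.

**Step 3: regularity.** Suppose that a rational $r$ lies strictly between the lower and upper limits of $a_n/a_{n-1}$. Then the form $a_n-ra_{n-1}$ contradicts Step 1. So $\alpha:=\lim_na_n/a_{n-1}$ exists in $[1,+\infty]$. Step 2, applied to $a_n/2$, gives $a_n\ge2a_{n-C}$, whence $\alpha>1$.

Let $\alpha$ be algebraic, with minimal polynomial $\sum_{i=0}^ec_iz^i$. The form $f_n=\sum_ic_ia_{n-e+i}$ is $o(a_n)$. If its limit were infinite, Step 2 applied to $\pm f_n$ would give $|f_n|\ge a_{n-C}\sim\alpha^{-C}a_n$, a contradiction. So its limit is finite.

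Finally, $\alpha>1$ implies $t_{n-1}/t_n\to0$, that is, $a_n-\log\gamma_{n-1}\to0$. Hence ($\mathcal R1$) and ($\mathcal R2$) hold. □

### 4.3 A schedule between the two regimes

**Theorem 4.3.** *Let $\gamma_n=2^{n^2}$. No algorithm decides, given a bilinear game with real algebraic data and an action profile, whether the procedure converges to that profile.*

*Proof.* Solvability of Diophantine equations in nonnegative integers is undecidable [13]. Using new unknowns and the classical identity $2kk'=(k+k')^2-k^2-k'^2$, any such equation becomes a system of equations

$$\sum_i(A_ik_i^2+2B_ik_i)+C=0\tag{5}$$

with integer coefficients. Translate the unknowns so that they range over the integers $k_i\ge k_*$, where $k_*\ge2$. The $A_i$ are unchanged, and the $B_i$ are $O(k_*)$.

We have $0\le a_{k+1}-k^2\le\min\{1,2^{3-2k}\}$. Replace $k_i^2$ by $a_{k_i+1}$ and $2k_i$ by $a_{k_i+2}-a_{k_i+1}-1$. For a computable choice of $k_*$, this changes each left side of (5) by at most $1/4$.

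Consider the test requiring that $a_{k_i+1}\ge k_*^2$ and that the new expressions lie in $[-1/4,1/4]$. If (5) is solvable, all large steps pass. If some step passes up to $1/4$, then $k_i\ge k_*$ and the left sides of (5) are integers of modulus at most $3/4$, so (5) is solvable.

With $\zeta$ and $\varepsilon$ rational, the game of Proposition 4.1 has algebraic data and is computable from the test. Replace $X$ by $(X\times\{0\})\cup\{x^\circ\}$, where $x^\circ=(0,1)$. Against $x^\circ$ the follower's payoff vanishes, so he stays at $0$. Add to $L$ a multiple of the new coordinate so that $L(x^\circ,0)=1/2$.

If (5) has no solution, the action profile is eventually $(x^\circ,0)$. If it has one, the leader eventually never plays the isolated action $x^\circ$. □

## 5 Connections with another constructive method and with sparse sequences

### 5.1 Connections with Morgan and Patrone (2006)

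The Tikhonov method of [15] uses the strategies $x\mapsto J^x_h0$, with $h\to+\infty$. For $\Gamma\in\mathcal S$, the distance from any fixed point to their graph is a bounded semialgebraic function of $h$, so it has a limit. These graphs therefore converge for every schedule, and the same holds with any fixed anchor in place of $0$. The cycles found here come from updating the anchor.

### 5.2 Connections with sparse sequences

The real field remains tame when one adjoins the powers of two [9], a fast sequence [11] or an iteration sequence [14]. Lemma 2.2 is an elementary form of the dominant-term reasoning used in that subject.

Definition 3.1 is an asymptotic version, for $\log\gamma_n$, of the *regular sequences* of Lambotte and Point [12], which are related to the sparse predicates of Semenov [16]. Step 1 of Theorem 3.2 adapts their analysis of linear equations in such sequences.

Those results concern formulas of fixed length, so they do not apply directly to $\varphi_n$. Proposition 2.2 and the uniform family (4) bridge that gap. Proposition 4.1 goes the other way and shows that games force the arithmetic condition.

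## 6 Conclusion

For semialgebraic games and costs that fall at least geometrically, the long-run behavior of the procedure depends on the arithmetic of the schedule. With asymptotically geometric costs, a run generically selects finitely many SPNEs and visits them cyclically. The leader's payoffs converge in all games exactly for the regular schedules.

We have not treated schedules violating $(\mathcal H)$. Two further problems remain open here. One is to characterize the schedules that always give a period when $\gamma_{n+1}/\gamma_n$ has no finite limit. The other is to bound the period sharply in terms of the dimensions and degrees of $(X,Y,F)$.

## Appendix

**Main computations of Example 3.1** Here $t_n=2^n-1$, and the fourth coordinate of $\varphi_n(x)$ is $y_4=\min\{1,x^2t_n\}$. Apply Lemma 4.1 with $c=(1,-1)$ and $\varepsilon=1/20$. It shows that $20y_3$ is within $0.02$ of $\max_{k\le n}f(xt_k)$, where

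$$f(s)=\min\{1,s\}-\min\{1,s/2\}=\max\{0,\min\{s/2,\,1-s/2\}\}.$$

For even $n$, take $x=2^{-n/2-1}$ and $k=n/2+1$. Then $y_4\to1/4$ and $f(xt_k)\to1/2$, so the lower limit of $v_n$ along even steps is at least $0.48$.

Let $n$ be odd and large. If $|y_4-1/4|\ge0.02$, then $L\le0.52-0.4=0.12$. Otherwise $\rho:=2^{n/2+1}x\in[0.95,1.04]$. Each $x2^k$ is $\rho$ times an odd power of $\sqrt2$, so $xt_k=x2^k-x$ is at most $0.74$ or at least $1.3$. Hence $f(xt_k)\le0.37$ for all $k$, and $v_n\le0.39$.

## References

[1] M. Arbel and J. Mairal. "Non-convex bilevel games with critical point selection maps". arXiv:2207.04888 (2022).

[2] H. Bauschke and P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] J. Bolte, T. Lê, E. Pauwels, and S. Vaiter. "Bilevel gradient methods and the Morse parametric qualification condition". arXiv:2502.09074 (2025).

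[5] F. Caruso, M.C. Ceparano, and J. Morgan. "Subgame perfect Nash equilibrium: a learning approach via costs to move". CSEF Working Paper 476, version of July 2018. Published in: *Dyn Games Appl* 9 (2019).

[6] F. Caruso, M.C. Ceparano, and J. Morgan. "On construction of subgame perfect Nash equilibria in Stackelberg games". CSEF Working Paper 636, version of July 2023.

[7] F. Caruso, M.B. Lignola, and J. Morgan. "Regularization and approximation methods in Stackelberg games and bilevel optimization". CSEF Working Paper 541, version of September 2020.

[8] S. Cianchi, A. Sanjab, and S. Grammatico. "Induced Stackelberg equilibrium seeking via iterative Tikhonov regularization". arXiv:2604.26746 (2026).

[9] L. van den Dries. "The field of reals with a predicate for the powers of two". In: *Manuscripta Math* 54 (1985), pp. 187–195.

[10] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

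[11] H. Friedman and C. Miller. "Expansions of o-minimal structures by fast sequences". In: *J Symbolic Logic* 70 (2005), pp. 410–418.

[12] Q. Lambotte and F. Point. "On expansions of $(\mathbf Z,+,0)$". arXiv:1702.04795.

[13] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[14] C. Miller and J. Tyne. "Expansions of o-minimal structures by iteration sequences". In: *Notre Dame J Formal Logic* 47 (2006), pp. 93–99.

[15] J. Morgan and F. Patrone. "Stackelberg problems: subgame perfect equilibria via Tikhonov regularization". In: *Advances in Dynamic Games*. Birkhäuser, 2006, pp. 209–221.

[16] A.L. Semenov. "On certain extensions of the arithmetic of addition of natural numbers". In: *Math USSR Izv* 15 (1980), pp. 401–418.
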